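# Tight Bounds on Risk Minimization by k-wise Comparison for Spearman-Type Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In label ranking, pairwise comparison minimizes the risk for the sum of squared rank distances, but not for Spearman's footrule, the sum of absolute rank distances. We determine how much is lost for the sum of $p$-th powers when a ranking procedure knows the exact distribution of the relative order of any $k$ of the $m$ labels. Fix $p\ge1$ and $\eta>0$, let $m$ be large, and let $2\le k\le(1-\eta)m$. The best worst-case ratio to the Bayes risk is $1+\Theta(\min\{m,k^2\}^{2-p}/k^2)$ if $p<2$, and $1+\Theta(k^{-p})$ if $p>2$ is not an even integer. Thus, for every $p>1$, comparisons of bounded size achieve any prescribed accuracy, whereas the footrule requires comparisons of order $\sqrt m$ labels. For the footrule, we also show that the ratio is at least $3/2-o(1)$ for pairwise comparison and at least $5/4-o(1)$ whenever $k=o(\sqrt m)$. All lower bounds hold for randomized procedures.

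## 1 Introduction

A distribution over the rankings of $m$ labels is too large an object to be learned directly. Ranking by pairwise comparison (RPC) therefore learns one probability for each pair of labels and passes these to a ranking procedure. Hüllermeier and Fürnkranz [9] asked which risks can be minimized in this way when the probabilities are exact. They proved that weighted voting minimizes the expected sum of squared rank distances. They also gave an example with four labels in which no procedure minimizes the expected footrule.

Their example leaves open how far from optimal a procedure must be, and whether comparing $k$ labels at a time removes the defect. For the footrule, the inequality of Diaconis and Graham [6] shows that minimizing Kendall's distance loses a factor of at most 2. For larger $k$, Halpern, Hossain and Tucker-Foltz [8], building on Bentert and Skowron [1], characterized the positional scoring rules that can be computed exactly. Chierichetti et al. [3] showed that subsets of size $\Theta(\sqrt m)$ are necessary and sufficient to determine choice probabilities up to a small constant additive error. To our knowledge, the optimal risk ratio has not been determined before.

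We find its order for all sums of $p$-th powers of rank distances, where $p\ge1$ is not an even integer and $k/m$ is bounded away from 1. Since polynomials of degree $k$ approximate $|z|^p$ on $[-1,1]$ with error of order $k^{-p}$, one might expect a relative excess risk of that order. This is correct for $p>2$ but not for $p<2$. There, the rate is $k^{2-2p}$ as long as $k\le\sqrt m$, so it does not decay at all for the footrule. The reason is that a few labels making long jumps can shift many other labels, by an amount whose distribution small comparisons cannot identify.

Section 2 gives the setting and the results. The upper bound is proved in Section 3 and the lower bounds in Section 4, and Section 5 concludes. Two lemmas on polynomials are proved in the appendices.

## 2 Label Ranking by k-wise Comparison

### 2.1 Problem Setting

Fix an instance, and let $P$ be the distribution of its ranking $\tau\in\mathcal S_m$, where $\tau(i)$ is the position of label $i$. For $p\ge1$, define the loss, the risk and the Bayes risk by

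$$D_p(\sigma,\tau)=\sum_{i=1}^m|\sigma(i)-\tau(i)|^p,\qquad R_P(\sigma)=\mathbb E\,D_p(\sigma,\tau),\qquad R_P^*=\min_\sigma R_P(\sigma).$$

The case $p=1$ is the footrule, and $p=2$ corresponds to Spearman's rank correlation.

The *$k$-marginals* of $P$ are the distributions of the relative order of all sets of at most $k$ labels. A *$k$-wise procedure* is any map from $k$-marginals to a possibly random ranking $\hat\sigma$. For $k=2$, these are all the ranking procedures available to RPC. Let $\rho_p(k,m)$ be the infimum of all $\rho$ for which some $k$-wise procedure satisfies $\mathbb E\,R_P(\hat\sigma)\le\rho R_P^*$ for every $P$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on fixed parameters such as $p$ and $\eta$, and never on $k$ or $m$.

### 2.2 Results

Put

$$\varepsilon_p(k,m)=\begin{cases}\min\{m,k^2\}^{2-p}/k^2&\text{if }1\le p<2,\\ k^{-p}&\text{if }p>2.\end{cases}$$

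**Theorem 1** *Let $p\ge1$ not be an even integer.*

*(a) For all $2\le k\le m$, we have $\rho_p(k,m)\le1+C\varepsilon_p(k,m)$.*

*(b) For every $\eta>0$, all $m\ge m_0(p,\eta)$ and all $2\le k\le(1-\eta)m$, we have $\rho_p(k,m)\ge1+c\,\varepsilon_p(k,m)$.*

Even integers are true exceptions. For them, $D_p(\sigma,\tau)$ is the constant $\sum_i\tau(i)^p$ plus polynomials of degree $p-1$ in the individual positions $\tau(i)$. The expectations of these are determined by the $p$-marginals, so $\rho_p(k,m)=1$ for $k\ge p$.

For small fixed $\epsilon$ and large $m$, Theorem 1 gives the smallest comparison size that achieves the ratio $1+\epsilon$:

| Loss | Comparison size |
|---|---|
| $p=1$ | $\Theta(\sqrt{m/\epsilon})$ |
| $1<p<2$ | $\Theta(\epsilon^{-1/(2p-2)})$ |
| $p>2$, not even | $\Theta(\epsilon^{-1/p})$ |

For the footrule, the loss below $\sqrt m$ is substantial.

**Theorem 2** *We have*

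*(a) $\rho_1(2,m)\ge 3/2-O(m^{-1/2})$, and*

*(b) $\rho_1(k,m)\ge 5/4-O((k^2/m)^{1/3})$ for all $2\le k\le m$.*

## 3 Minimizing the Ranking Error

Our procedure has two steps. It first computes a reference ranking by weighted voting. It then estimates the cost of each label at each position, with an error that is small compared with the risk of the reference.

### 3.1 The Reference Ranking

Weighted voting sorts the labels by their expected positions $\bar\tau(i)=\mathbb E\,\tau(i)$ [9]. Call the result $\sigma_0$. The following bound uses the standard triangle inequality argument (compare [4]).

**Lemma 3** *$R_P(\sigma_0)\le3^pR_P^*$.*

**Proof:** Let $\sigma$ be optimal. Sorting minimizes a convex matching cost, so $\|\sigma_0-\bar\tau\|_p\le\|\sigma-\bar\tau\|_p$. By Jensen's inequality, the latter is at most $(R_P^*)^{1/p}$. Hence $\|\sigma_0-\sigma\|_p\le2(R_P^*)^{1/p}$, and Minkowski's inequality gives the claim. □

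### 3.2 Correcting the Reference

The displacement of a label from its reference position is a signed count of the labels that cross it. The next lemma approximates the resulting loss by a polynomial and charges the error to the individual crossings.

**Lemma 4** *Let $p\ge1$, $p\ne2$ and $k\ge k_0(p)$. If $p=1$, assume also that $k^2\ge m$. For variables $x_j\in\{0,1\}$, $1\le|j|<m$, put $T=\sum_j\operatorname{sgn}(j)x_j$. For every integer $s$ with $|s|<m$, there is a polynomial $\Pi_s$ of degree at most $k-1$ such that, for all $x$,*

$$\big|\,\Pi_s(x)-|T-s|^p\,\big|\le C\varepsilon_p(k,m)\sum_j|j|^{p-1}x_j .$$

The proof is in Appendix A.

**Proof of Theorem 1(a):** If $k<k_0(p)$, or if $p=1$ and $k^2<m$, then $\varepsilon_p(k,m)\ge c$ and Lemma 3 suffices.

Otherwise, rename the labels so that $\sigma_0$ is the identity. Let $x^i_j=1$ if $i+j$ is a label and $\tau$ inverts the pair $\{i,i+j\}$, and let $x^i_j=0$ otherwise. Then $\tau(i)-i=\sum_j\operatorname{sgn}(j)x^i_j$. A monomial of degree at most $k-1$ in $x^i$ depends on the order of at most $k$ labels. Therefore

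$$\hat R(\sigma)=\sum_i\mathbb E\,\Pi_{\sigma(i)-i}(x^i)$$

is determined by the $k$-marginals. Let $\hat\sigma$ minimize $\hat R$. As in footrule aggregation [7], this is an assignment problem.

Write $d_i=|\tau(i)-i|$. Every inverted pair $\{i,i'\}$ has $|i-i'|\le2\max\{d_i,d_{i'}\}$. Charge it to an endpoint with the larger displacement. Label $i$ is charged with at most $4d_i$ pairs, each of length at most $2d_i$. Thus

$$\sum_i\sum_j|j|^{p-1}x^i_j\le2^{p+2}D_p(\sigma_0,\tau).$$

Lemmas 3 and 4 now give $|\hat R(\sigma)-R_P(\sigma)|\le C\varepsilon_p(k,m)R_P^*$ for every $\sigma$. The excess risk of $\hat\sigma$ is at most twice this bound. □

## 4 Limitations of k-wise Comparison

Suppose that $P_+$ and $P_-$ have the same $k$-marginals. Write $R_\pm$ for their risks, and $\bar R$ for the risk of $\bar P=(P_++P_-)/2$. A procedure has the same output distribution in both cases, so its two expected risks sum to at least $2\bar R^*$. Hence

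$$\rho_p(k,m)\ge\frac{2\bar R^*}{R_+^*+R_-^*}.\tag{1}$$

For the four-label example in [9], with $p=1$ and $k=2$, the right-hand side is $5/4$.

### 4.1 Hiding a Shift

Consider two labels that are predicted at adjacent positions, and whose true positions are both shifted by $z$. Swapping them in the prediction increases the loss by

$$\kappa(z)=|z+1|^p+|z-1|^p-2|z|^p .$$

For $p=2$, this is independent of $z$. For other $p$, the decision to swap can depend on the distribution of the shift, and we arrange for many pairs to face this decision at once.

Call distributions $\mu_+,\mu_-$ on $\{0,\dots,n\}$ *matched* if their moments of orders $1,\dots,k$ agree. For $L\in\{0,\dots,n\}$, their *gap at $L$* is

$$\gamma=\mathbb E_{\mu_+}\kappa(N-L)-\mathbb E_{\mu_-}\kappa(N-L).$$

**Lemma 5** *Let $\mu_\pm$ be matched, with common mean $\lambda$ and gap $\gamma>0$ at $L$. If $b\ge1$ and $M=n+2b\le m$, then*

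$$\rho_p(k,m)\ge1+\frac{b\gamma}{40p\,M^p(1+\lambda+L)}.$$

**Proof:** Divide the labels into a *pool* of $n$ labels, a *block* of $b$ consecutive pairs, and a *tail* of $m-M$ labels. Fix an order within each part. For a subset $S$ of the pool, let $\tau_S$ list first $S$, then the block, then the rest of the pool, and finally the tail.

Let $Q_\pm$ be the law of $\tau_S$ when $N\sim\mu_\pm$ and $S$ is a uniform subset of size $N$. The order of $k$ given labels depends only on which of them lie in $S$. Given $N$, each such pattern has a probability that is a polynomial of degree at most $k$ in $N$. So $Q_+$ and $Q_-$ have the same $k$-marginals.

Fix $S_0$ of size $L$. Put $\sigma_+=\tau_{S_0}$, and obtain $\sigma_-$ from it by swapping every pair of the block. Define

$$P_\pm=\alpha Q_\pm+w_+\delta_{\sigma_+}+w_-\delta_{\sigma_-},\qquad\alpha=\frac{M^{1-p}}{10p},$$

where $w_++w_-=1-\alpha$ and

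$$w_--w_+=\frac\alpha4\big(\mathbb E_{\mu_+}\kappa(N-L)+\mathbb E_{\mu_-}\kappa(N-L)\big).$$

Between consecutive integers in $[-M,M]$, the function $\alpha|z|^p$ changes by at most $0.1$. Hence $0\le w_--w_+\le0.1$. Since also $\alpha\le0.1$, both weights are positive. The distributions $P_\pm$ have the same $k$-marginals.

Swapping any one pair of $\sigma_+$ changes $R_\pm$ by

$$\alpha\,\mathbb E_{\mu_\pm}\kappa(N-L)+2w_+-2w_-=\pm\alpha\gamma/2.\tag{2}$$

We claim that $\sigma_+$ minimizes $\bar R$. Let $f_i(z)=\mathbb E_{\bar P}|z-\tau(i)|^p$ and $J_i=\{\sigma_+(i),\sigma_-(i)\}$. A step out of $J_i$ raises the contribution of the two point masses to $f_i$ by at least $0.9$, and lowers the remaining contribution by at most $0.1$. By convexity, $f_i(z)\ge\min_{J_i}f_i+0.8$ for all integers $z\notin J_i$. In particular, $\sigma_+$ places each pool and tail label optimally.

For a block label, the two values of $f_i$ on $J_i$ differ by at most $0.2$. So placing a member of a pair outside $J_i$ costs that pair more than either arrangement inside $J_i$. By (2), these two arrangements have equal cost under $\bar P$. This proves the claim.

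Now compare $\tau_S$ with $\sigma_+$. The at most $N+L$ labels of $S\cup S_0$ move by at most $M$ each. Every other label outside the tail moves by at most $\min\{M,N+L\}$. Thus $D_p(\sigma_+,\tau_S)\le2(N+L)M^p$, and

$$\bar R^*\le2b+2\alpha(\lambda+L)M^p\le M(1+\lambda+L).$$

By (2), $R_+(\sigma_+)+R_-(\sigma_-)=2\bar R^*-b\alpha\gamma/2$. So (1) gives $\rho_p(k,m)\ge1+b\alpha\gamma/(4\bar R^*)$, which proves the lemma. □

It remains to obtain a constant gap while moving as few pool labels as possible.

**Lemma 6** *Let $p\ge1$ not be an even integer, let $n$ be even, and let $p\le k\le(1-\eta)n$.*

*(a) There are matched distributions on $\{0,\dots,n\}$ with gap at least $c$ at some $L$.*

*(b) If $p<2$, they can be chosen so that $\lambda+L\le C(1+k^2/n)$.*

The proof is in Appendix B.

**Proof of Theorem 1(b):** We may assume $\eta\le1/2$. Since $\rho_p$ is non-increasing in $k$ and $m$ is large, we may also assume $k\ge p$. Put

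$$m'=\min\{m,\lceil16k^2/\eta\rceil\}\ \text{ if }p<2,\qquad m'=\min\{m,\lceil16k/\eta\rceil\}\ \text{ if }p>2.$$

Then $m'\ge16/\eta$ and $k\le(1-\eta)m'$. Let $b=\lfloor\eta m'/8\rfloor$, and let $n$ be the largest even integer not exceeding $m'-2b$. We have $n\ge(1-\eta/2)m'$, and so $k\le(1-\eta/2)n$. Lemma 6, applied with $\eta/2$, and Lemma 5 give

$$\rho_p(k,m)-1\ge\frac{c\,(m')^{1-p}}{1+\lambda+L}.$$

If $p<2$, this is at least $c\,(m')^{2-p}/(m'+k^2)\ge c\,\varepsilon_p(k,m)$. If $p>2$, the bound $\lambda+L\le2n$ shows that it is at least $c\,(m')^{-p}\ge ck^{-p}$. □

### 4.2 Explicit Constants for the Footrule

Pairwise probabilities do not reveal which member of an inverted pair made the jump. The first construction exploits this.

**Proof of Theorem 2(a):** Use the labels $1,\dots,m-2$ and two further labels $x,y$. Let $d=\lceil\sqrt m\rceil$, and cut the integers into intervals of length $d$ at a uniformly random offset. For $P_+$, move the last element of each interval to its front. For $P_-$, move the first element to its end. Restrict the resulting order to $1,\dots,m-2$. Finally, use a fair coin to put one of $x,y$ first and the other last.

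Under both distributions, a pair $i<j$ is inverted with probability $1/d$ if $j-i<d$, and never otherwise. So the pairwise marginals agree.

Apart from $O(d)$ labels near the ends, label $i$ has position $i+1\pm\Delta$ under $P_\pm$. Here $\Delta=1-d$ with probability $1/d$, and $\Delta=1$ otherwise. Under $\bar P$, this position is symmetric about $i+1$, so the label costs at least $\mathbb E|\Delta|=2-2/d$ in any prediction. Each of $x,y$ costs at least $(m-1)/2$. Hence $\bar R^*\ge3m-O(\sqrt m)$.

Under $P_+$, predict the order $x,y,1,\dots,m-2$. An interior label costs $\mathbb E|\Delta-1|=1$, a label near an end costs $O(1)$, and $x,y$ together cost at most $m$. Thus $R_+^*\le2m+O(\sqrt m)$. Putting $x,y$ last gives the same bound for $R_-^*$. Now apply (1). □

**Proof of Theorem 2(b):** Let $A=\lfloor(m/k^2)^{1/3}\rfloor$. We may assume that $A$ is large, since otherwise there is nothing to prove. Put $n=A^2k^2+1=O(m/A)$.

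We first construct two distributions with mean 1 and equal moments, one concentrated at 1 and the other at 0. The construction combines quadratically spaced nodes, as in Špalek [12], with a change of measure used by Wu and Yang [13].

Lagrange interpolation gives $U(1)=\sum_{j=0}^k\ell_jU(Aj^2)$ for all polynomials $U$ of degree at most $k$. Here $\ell_0>0$, and for $j\ge1$,

$$|\ell_j|\le\frac1{Aj^2}\prod_{1\le i\le k,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{Aj^2}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{Aj^2}.$$

Normalize the positive and negative parts of $\sum_j\ell_j\delta_{Aj^2}-\delta_1$, whose common mass is at least 1. This gives distributions $\nu,\nu'$ with equal moments up to order $k$, where $\nu(0)\ge1-4/A$ and $\nu'(0)=0$.

Define $\mu(1+At)=\nu(t)/(1+At)$, and put the remaining mass at 0. Define $\mu'$ from $\nu'$ in the same way. Then $\mu,\mu'$ are matched distributions on $\{0,\dots,n\}$ with mean 1, and

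$$\mu(1)\ge1-4/A,\qquad\mu'(0)\ge1-1/A.$$

Now take an upper and a lower pool of $n$ labels each, two labels $x,y$, and a block of the remaining $m-O(m/A)$ labels between the pools. Move a uniform set of $N$ lower pool labels above the block, and a uniform set of $N'$ upper pool labels below it. A fair coin puts one of $x,y$ above the block and the other below. Within the block and on each side of it, labels follow one fixed order.

Let $(N,N')\sim\mu\times\mu'$ under $P_+$, and $(N,N')\sim\mu'\times\mu$ under $P_-$. As in Lemma 5, the $k$-marginals agree.

Under $P_+$, predict that both pools stay on their own sides and that $x,y$ are both above the block. A block label then costs

$$\mathbb E|N-N'-1|\le\mathbb E|N-1|+1=2\mu(0)+1\le1+8/A.$$

In expectation, three labels are on the wrong side. Each costs at most $m$ and displaces each of the $O(n)$ other labels outside the block by at most one. So $R_+^*\le4m+O(m/A)$. Putting $x,y$ below the block gives the same bound for $R_-^*$.

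Under $\bar P$, the shift $N-N'$ is symmetric. In any prediction, a block label therefore costs at least

$$\mathbb E|N-N'|=2-2\,\mathbb E\min\{N,N'\}\ge2-2/A.$$

Positions above and below the block are at least $m-O(n)$ apart. So each pool label costs at least $(m-O(n))/n$, and each of $x,y$ at least $(m-O(n))/2$. Hence $\bar R^*\ge5m-O(m/A)$, and (1) completes the proof. □

## 5 Concluding Remarks

The exact risk minimization proved in [9] for $p=2$ extends to even $p$, with comparisons of size $p$. For every other $p>1$, it extends approximately, with a comparison size that does not depend on the number of labels. For the footrule, no bounded comparison size brings the ratio below $5/4$ for all $m$.

These results concern the information contained in exact marginals, and do not address the number of examples needed to learn them. We have not determined the rate when $m-k=o(m)$. The exact worst-case pairwise ratio for the footrule also remains open. By Theorem 2 and [6], it lies between $3/2$ and $2$.

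## A Proof of Lemma 4

Both appendices use the Fejér polynomial $F_K$ of degree $K-1$, defined by $F_K(\sin^2t)=\big(\sin Kt/(K\sin t)\big)^2$. On $[0,1]$, it satisfies

$$0\le F_K(x)\le\min\{1,1/(K^2x)\},\qquad F_K(x)\ge1-K^2x.\tag{3}$$

The last bound follows from $F_K(0)=1$ and Markov's inequality for derivatives.

We start with an estimate of a single count. It is built from Jackson's kernel [5] and is a polynomial counterpart of amplitude estimation [2].

**Lemma 7** *Fix an integer $v\ge2$. For all $n\ge1$ and real $d>0$, there is a random variable $Y\in[0,n]$, whose law depends on a parameter $u\in[0,n]$, with two properties. For every bounded measurable $f$, $\mathbb Ef(Y)$ is a polynomial of degree at most $d$ in $u$. Moreover,*

$$\mathbb E|Y-u|^r\le C\,u\,n^{r-1}d^{-r}\qquad(2\le r\le v).$$

**Proof:** Put $x=u/n=\sin^2(t/2)$ and $K=\lfloor d/(2v+1)\rfloor+1$. Let $\xi\in[-\pi,\pi]$ have density proportional to $\big(\sin(K\xi/2)/\sin(\xi/2)\big)^{2v+2}$. This density is an even trigonometric polynomial of degree $(v+1)(K-1)$. It is at most $CK(1+K|\xi|)^{-2v-2}$, so $\mathbb E|\xi|^r\le CK^{-r}$ for $0\le r\le2v$.

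Put $y=\sin^2((t+\xi)/2)$. Then $\mathbb Ef(ny)$ is an even trigonometric polynomial in $t$, and hence a polynomial in $x$ of degree at most $(v+1)(K-1)$. Independently of $\xi$, let $Y=0$ with probability $F_K(x)^v$, and let $Y=ny$ otherwise. The total degree is at most $(2v+1)(K-1)\le d$.

Since $|y-x|\le\sqrt x\,|\xi|+\xi^2$, the bounds (3) give

$$\mathbb E|Y/n-x|^r\le xK^{2-2r}+C\min\{1,vK^2x\}\big(x^{r/2}K^{-r}+K^{-2r}\big)\le CxK^{-r}.$$

Finally, $K\ge d/(2v+1)$. □

**Proof of Lemma 4:** We decompose both the loss and the variables into dyadic scales.

Fix a smooth function $g$ that vanishes on $[-1/2,1/2]$ and equals $|z|^p$ for $|z|\ge1$. Then $\varphi(z)=g(z)-2^pg(z/2)$ is smooth with compact support. Let $h$ run through $1,2,4,\dots$, up to the first power of two that is at least $2m$. Telescoping gives

$$|z|^p=\sum_hh^p\varphi(z/h)\qquad\text{for integers }|z|\le2m.\tag{4}$$

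We approximate each term at $z=T-s$, and let $\Pi_s$ be the sum of the approximations.

For each power of two $n<m$, form the two *shells* $\{j:n\le j<2n\}$ and $\{j:n\le-j<2n\}$. A shell $S$ has a sign, a size parameter $n_S=n$, and a count $u_S=\sum_{j\in S}x_j\le n_S$, where missing variables are read as zero. It suffices to bound the total error by $C\varepsilon_p(k,m)\sum_Su_Sn_S^{p-1}$.

Fix $h$. Put $H=h\min\{m,k^2\}$ if $p<2$, and $H=hk$ if $p>2$. Call $S$ *near* if $n_S\le H$, and *far* otherwise. For a constant $\delta=\delta(p)>0$ chosen below, let

$$\pi_S=\min\{n_S/H,\ H/n_S\}^\delta .$$

Then $\sum_S\pi_S\le C_0$ for a constant $C_0=C_0(\delta)$.

Let $q=\lfloor p\rfloor+1$. Take independent estimates $Y_S$ of $u_S$ from Lemma 7, with $v=2q$ and $d=k\pi_S/(2C_0)$. If $p<2$, use $Y_S=0$ for the far shells instead. The degrees sum to at most $k/2$. Using the sign of each shell, define

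$$a=\frac1h\Big(\sum_S\pm Y_S-s\Big),\qquad z=\frac1h\sum_{S\text{ near}}\pm(u_S-Y_S),\qquad z'=\frac1h\sum_{S\text{ far}}\pm(u_S-Y_S).$$

Then $(T-s)/h=a+z+z'$. Hölder's inequality with weights $\pi_S$ and Lemma 7 give

$$\mathbb E|z|^r\le C(hk)^{-r}\sum_{S\text{ near}}\pi_S^{-2r}u_Sn_S^{r-1}\qquad(2\le r\le2q).\tag{5}$$

If $p>2$, the same bound holds for $z'$, with the sum over far shells.

For fixed values of the estimates, $a$ is a constant and $z,z'$ are affine in $x$. Each approximation below is therefore a polynomial in $x$ of degree at most $k/2+q$. This is at most $k-1$ if $k\ge k_0=2q+2$.

*Case $p<2$.* Use the approximation $h^p\,\mathbb E[\varphi(a)+\varphi'(a)z]$. Its error is at most $Ch^p(\mathbb Ez^2+|z'|)$. By (5), a near shell contributes at most

$$Ch^{p-2}k^{-2}\pi_S^{-4}u_Sn_S=C\varepsilon_p(k,m)\,u_Sn_S^{p-1}(n_S/H)^{2-p-4\delta}.$$

With $\delta=(2-p)/8$, the last factor has a bounded sum over those $h$ for which $S$ is near.

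Far shells exist only if $k^2<m$, and then $p>1$ by assumption. Summed over those $h$ for which it is far, a shell contributes at most

$$Cu_S\sum_{h<n_S/k^2}h^{p-1}\le Ck^{2-2p}u_Sn_S^{p-1}=C\varepsilon_p(k,m)\,u_Sn_S^{p-1}.$$

*Case $p>2$.* Use the approximation

$$h^p\,\mathbb E\sum_{r=0}^{q-1}\big(\varphi^{(r)}(a)+\varphi^{(r+1)}(a)z'\big)\frac{z^r}{r!}.$$

Expand $\varphi(a+z+z')$ first in $z'$ and then in $z$. The remainder is $O(z'^2+|z|^q+|z|^q|z'|)$, so the error is at most $Ch^p\,\mathbb E[z'^2+|z|^q+|z|^{2q}]$. By (5), a shell contributes terms of the form

$$Ck^{-p}u_Sn_S^{p-1}\cdot(n_S/H)^{r-p}\pi_S^{-2r}.$$

For a near shell, $r\in\{q,2q\}$, so $r>p$. For a far shell, $r=2<p$. If $\delta$ is small enough, the factor after the dot is in each case a positive power of $\min\{n_S/H,H/n_S\}$. Its sum over $h$ is bounded. □

## B Proof of Lemma 6

**Proof of (a):** Put $L=n/2$ and $l=\lfloor k/2\rfloor$. For $X$ binomial with parameters $L$ and $y=\sin^2(\theta/2)$, let

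$$G(\theta)=\frac1L\,\mathbb E(X-l)_+=\sum_{|z|\le L}\psi(z)e^{iz\theta}.$$

As a polynomial in $y$, this function is divisible by $y^{l+1}$, and its derivative on $[0,1]$ lies in $[0,1]$. Thus $G$ has a zero of order at least $k+1$ at $\theta=0$. Consequently, the real, even sequence $\psi$ annihilates polynomials of degree at most $k$. Also, $0\le G\le1$ and $|G'|\le1/2$. The Cauchy–Schwarz inequality and Parseval's identity give $\|\psi\|_1\le1+\pi/(2\sqrt3)<2$.

Let $t_p$ consist of the terms of degree less than $p$ in the Taylor series of the cosine. Since $p$ is not an even integer, scaling gives the convergent representation

$$|z|^p=c_p\int_0^\infty\big(\cos z\theta-t_p(z\theta)\big)\theta^{-1-p}\,d\theta.$$

Here $c_p$ is finite and nonzero, because $\cos-t_p$ has constant sign. Take second differences in $z$ and sum against $\psi$. As $k\ge p$, the polynomial terms vanish, and

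$$\Big|\sum_z\psi(z)\kappa(z)\Big|=2|c_p|\int_0^\infty(1-\cos\theta)\,G(\theta)\,\theta^{-1-p}\,d\theta.$$

By Jensen's inequality, $G(\theta)\ge(\sin^2(\theta/2)-1+\eta)_+$, so the right-hand side is at least $c$. The positive and negative parts of $\psi$ have equal mass, which is less than 1. Normalize them, translate them by $L$, and name them so that the gap is positive. □

**Proof of (b):** We use the following degree bound of Nayak and Wu [10], which extends Paturi's theorem [11]. It is their bound for distinguishing two Hamming weights, applied to adjacent weights after an affine rescaling.

*For every $\delta>0$ there is $c>0$ with the following property. If a real polynomial $V$ satisfies $|V|\le1$ on $\{0,\dots,n\}$, and $|V(L)-V(L+1)|\ge\delta$ for an integer $1\le L\le n/2-1$, then $\deg V\ge c\sqrt{nL}$.*

Let $L=\lceil C_1(1+k^2/n)\rceil$, with $C_1$ large. If $L>n/2-1$, then $n\le C(1+k^2/n)$ and part (a) already proves the claim. So assume $L\le n/2-1$.

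For $1\le p<2$, we have $0\le\kappa\le2$ on the integers. Put $\beta=(4-2^p)/10\in(0,1/5]$, so that $\kappa(0)-\kappa(1)=10\beta$. Suppose that a polynomial $U$ of degree at most $k$ satisfies

$$|U(N)-\kappa(N-L)|\le\beta(1+N/L)\qquad(N=0,\dots,n).\tag{6}$$

Then $U(L)-U(L+1)\ge5\beta$ and $|U(N)-U(L+1)|\le5(1+N/L)$. Let $K=\lfloor\sqrt{n/(2L)}\rfloor\ge1$, and define

$$V(N)=\tfrac1{45}\big(U(N)-U(L+1)\big)F_K(N/n).$$

By (3), $F_K(N/n)(1+N/L)\le9$ and $F_K(L/n)\ge1/2$. Hence $|V|\le1$ on $\{0,\dots,n\}$, while $V(L)\ge\beta/18$ and $V(L+1)=0$. The degree bound gives

$$k+\sqrt n\ge\deg V\ge c\sqrt{nL}\ge c\sqrt{C_1(n+k^2)},$$

which is false for large $C_1$. So no polynomial of degree at most $k$ satisfies (6).

By duality for the weighted maximum norm, there is a function $\psi$ on $\{0,\dots,n\}$ that annihilates polynomials of degree at most $k$ and satisfies

$$\sum_N|\psi(N)|(1+N/L)=1,\qquad\sum_N\psi(N)\kappa(N-L)>\beta.$$

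Since $\sum_N\psi(N)=0$ and $|\kappa-1|\le1$, we have $\beta<\|\psi\|_1\le1$. The normalized positive and negative parts of $\psi$ are therefore matched, have gap at least $2\beta$ at $L$, and have common mean at most $L/\beta$. □
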